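# Simultaneous Concentration Bounds for Unigram Language Models, with Exact Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M_k$ be the total probability of the words that occur exactly $k$ times in a sample of size $m$. Drukh and Mansour (2005) estimate any one $M_k$ with high-probability error $\tilde O(m^{-2/5})$, and the optimal mean squared error for one $M_k$ is now known up to constant factors. We give an estimator that is accurate for all the sums $M_a+\dots+M_b$ simultaneously, and prove that its leading constant is optimal. At a fixed confidence level, the best possible worst-case error is
$$(c+o(1))\left(\frac{\ln m}{8\pi}\right)^{1/4}\sqrt{\frac{\ln\ln m}{m}},$$
where $c=1$ for all the cumulative sums, $c=\sqrt2$ for all the single masses, and $c=2$ for all the ranges. In the first two cases we find the exact asymptotics for every failure probability $\delta\le\frac12$ with $\ln\frac1\delta=o(m)$.

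As a consequence, the log-loss of every monotone unigram learning algorithm can be estimated from its training sample, with no stability assumption.

**Keywords:** Good-Turing estimators, minimax bounds, Laguerre functions, logarithmic loss

## 1. Introduction and Overview

A language model has to decide how much probability to give to the words of each observed frequency. The observed frequencies are a biased guide, because the same sample both selects the words and measures them.

For example, suppose that we build a lexicon by discarding the words seen at most $k$ times. The next word falls outside the lexicon with probability $M_0+\dots+M_k$. We would like to inspect estimates of this probability and only then choose $k$. A guarantee for one prescribed $M_k$ does not suffice: the errors may accumulate over many frequencies, and the chosen $k$ depends on the sample. This paper determines the accuracy that can be guaranteed for all such choices at once.

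### 1.1 Good-Turing Estimators

The estimator of Good (1953) approximates $M_k$ by the fraction of the sample occupied by words seen $k+1$ times. McAllester and Schapire (2000) proved high-probability bounds for it. Drukh and Mansour (2005, Theorem 29) sharpened them, switched to the empirical frequencies at $k=m^{2/5}$, and obtained error $\tilde O(m^{-2/5})$ for each $k$. Painsky (2022) bounded the mean squared errors of the two estimators.

Better rates come from smoothing over neighboring frequencies. Under Poisson sampling, Acharya et al. (2013) estimate the vector $(M_k)$ with $L_1$ error $\tilde O(m^{-1/4})$, and show that this exponent is optimal. The closest work to ours is that of Yi and You (2026, Theorem 2.1). For each $1\le k\le m/2$, they show that the minimax mean squared error has order
$$\frac1m\left(\frac1{\sqrt k}+\min\left\{\sqrt k,\ \frac{(1+\ln_+(m/k^{3/2}))^{3/2}}{k}\right\}\right).$$
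They also give first-order results for some $k$. In particular, the scale $(\ln m)^{1/4}/\sqrt m$ for the hardest single $k$ is due to them. Cumulative masses with a prescribed threshold were studied, for Markov chains, by Pananjady et al. (2024). For all ranges together, the best guarantee we know of is the $\tilde O(m^{-1/4})$ inherited from the $L_1$ bound.

To state our result, let $\delta$ be the failure probability, and put
$$T=\ln\frac{m}{\ln(1/\delta)},\qquad D=\ln\frac{\sqrt T}{\delta},\qquad \rho=\left(\frac{T}{2\pi}\right)^{1/4}\sqrt{\frac Dm}. \tag{1}$$
With probability at least $1-\delta$, one explicit estimator has error at most $(1+o(1))\rho$ on all the cumulative sums, $(\sqrt2+o(1))\rho$ on all the single masses, and $(2+o(1))\rho$ on all the ranges. No estimator improves the first two constants. No estimator improves the third when $\ln\frac1\delta=o(\ln\ln m)$; for smaller $\delta$ we only place it between $\sqrt2$ and $2$. Thus the exponent for ranges improves from $\frac14$ to $\frac12$, and all the ranges together cost at most $\sqrt2$ times as much as the single masses.

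The idea of smoothing the Good-Turing correction to the empirical estimator comes from Acharya et al. (2013) and Yi and You (2026). We smooth in the Laguerre basis, with a correction that telescopes over $k$. Laguerre functions have been used for Poisson mixtures before, for estimation by Comte and Genon-Catalot (2015) and for lower bounds by Polyanskiy and Wu (2021). Our lower bound also uses the usual hypercube scheme for exact sup-norm constants (Korostelev, 1993).

### 1.2 Logarithmic Loss

The log-loss of a unigram model is a linear combination of the $M_k$, with coefficients that depend on the sample. Drukh and Mansour (2005, Theorem 32) bound the error of its leave-one-out estimate by $O(\mathcal L_{\max}\ln^{5/2}(m/\delta)/\sqrt m)$ for a family of stable algorithms, where $\mathcal L_{\max}$ is the maximal loss.

Our estimator lowers the exponent $\frac52$ to $\frac74$ for that family. For algorithms that never give a more frequent word a smaller probability, its error is at most $(1+o(1))\mathcal L_{\max}\rho$. Neither bound uses stability.

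### 1.3 Model and Semantics

Let $P=\{p_w\}$ be a distribution on a finite vocabulary $V$ of any size. The sample $S$ consists of $m$ independent draws from $P$. The count of $w$ is $c_w$, its mean is $\lambda_w=mp_w$, and $n_k$ is the number of words of count $k$. Following Drukh and Mansour, $\forall^\delta S$ means "with probability at least $1-\delta$".

Throughout, $0<\delta\le\frac12$, and $T$ is assumed large unless stated otherwise. All asymptotic notation refers to $T\to\infty$, uniformly in $m,\delta,V,P$ and all indices. The notation $\tilde O$ hides powers of $\ln\frac m\delta$. We often use
$$D\ge\tfrac12\ln T,\qquad \sqrt T e^{-D}=\delta,\qquad e^{-T}\le D/m\le Te^{-T}.$$

We write $\phi_j(\lambda)=e^{-\lambda}\lambda^j/j!$. In the *Poisson model*, the counts are replaced by independent Poisson variables with means $\lambda_w$. This model is only a tool: all the theorems concern samples of size exactly $m$.

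### 1.4 Paper Organization

Section 2 collects the probabilistic tools. Section 3 constructs the estimator and proves the upper and lower bounds. Section 4 treats the log-loss. The proofs of the technical lemmas are in Appendix A.

## 2. Concentration Inequalities

We start with elementary bounds on Poisson probabilities.

**Lemma 1** *For $\lambda>0$ and $j\ge0$,*
$$(j+1)\phi_j(\lambda)\le1+\sqrt{\frac j{2\pi}},\qquad \phi_j(\lambda)\le\frac1{\sqrt\lambda},\qquad |\phi_{j+1}(\lambda)-\phi_j(\lambda)|\le\frac2{j+1}.$$

Lemma 8 of Drukh and Mansour (2005) passes to independent counts at the price of a factor $3\sqrt m$, which is too much here. A standard device avoids this price by leaving out a little of the mass.

**Lemma 2** *Let $\eta>0$, and let $U\subseteq V$ satisfy $P(U)\le1-\eta$. The probability of an event determined by $\{c_w:w\in U\}$ is at most $3/\sqrt\eta$ times its probability in the Poisson model.*

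The next lemma controls sums over all the count thresholds.

**Lemma 3** *Let $f_w(c)=c-\lambda_w$ for all $w$, or let $f_w(c)=\sqrt c$ for all $w$. For $U\subseteq V$, put $X_k=\sum_{w\in U}f_w(c_w)1\{c_w\le k\}$. In the Poisson model, for $0<t\le m$,*
$$\Pr\left(\sup_k|X_k-\mathbb EX_k|>4\sqrt{mt}\right)\le4e^{-t}.$$

The last lemma is a discrete analogue of Rice's level-crossing bound. It keeps the Gaussian constant, and it charges little for strongly correlated neighbors.

**Lemma 4** *Let $(W_0,\dots,W_K)$ be a finite sum of independent mean-zero random vectors, whose coordinates are bounded in absolute value by $B$. Put $W_{-1}=0$, $v_k=\operatorname{Var}W_k$ and $d_k=\operatorname{Var}(W_k-W_{k-1})$. Suppose that $v_k\le v$ for all $k$, and let*
$$\Gamma=\frac1v\sum_{k=0}^K\sqrt{d_k}\left(\sqrt{v_k}+\sqrt{v_{k-1}}\right).$$
*If $t\ge1$ and $\beta=B\sqrt{2t/v}\le1$, then*
$$\Pr\left(\max_k|W_k|>(1+\beta)\sqrt{2vt}\right)\le21\,t\,\Gamma e^{-t}.$$

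## 3. K-Hitting Mass Estimation

We measure the error of the whole vector of estimates in three norms.

**Definition 5** *For $0\le k\le m$, the $k$-hitting mass is $M_k=\sum_{w:c_w=k}p_w$, and its empirical estimator is $\hat M_k=kn_k/m$. For $z=(z_0,\dots,z_m)$, let*
$$\|z\|_{\rm cum}=\max_k\Big|\sum_{i\le k}z_i\Big|,\qquad \|z\|_\infty=\max_k|z_k|,\qquad \|z\|_{\rm ran}=\max_{a\le b}\Big|\sum_{i=a}^bz_i\Big|.$$
*An estimator $\check M$ has accuracy $\varepsilon$ in a norm if, for every $V$ and $P$, we have $\forall^\delta S$: $\|\check M-M\|\le\varepsilon$. The estimator may be randomized, and may know $V$ and $\delta$. The infima of the attainable accuracies are $\varepsilon_{\rm cum}$, $\varepsilon_\infty$ and $\varepsilon_{\rm ran}$.*

Note that $\|z\|_\infty\le\|z\|_{\rm ran}\le2\|z\|_{\rm cum}$. Our main result is the following.

**Theorem 6** *With $\rho$ as in Equation (1),*
$$\varepsilon_{\rm cum}=(1+o(1))\rho,\qquad \varepsilon_\infty=(\sqrt2+o(1))\rho,\qquad \varepsilon_\infty\le\varepsilon_{\rm ran}\le(2+o(1))\rho.$$
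*If $\ln\frac1\delta=o(\ln\ln m)$, then $\varepsilon_{\rm ran}=(2+o(1))\rho$.*

The proof has three parts. Lemma 9 gives the properties of the smoothing weights. Lemmas 11 and 12 bound the bias and the deviation of the estimator, which yields the upper bounds (Theorem 13). Lemmas 16 and 17 turn an estimator into a rule for recovering hidden signs, which yields the lower bounds (Theorem 18).

### 3.1 Laguerre Filter

Let $L_k$ be the Laguerre polynomials. Put $\ell_k(x)=e^{-x/2}L_k(x)$, $\ell_{-1}=0$, and $u_k=\ell_k-\ell_{k-1}$. We use the following classical facts (Szegő, 1975, Chapter V).

The functions $\ell_k$, $k\ge0$, form an orthonormal basis of $L^2(0,\infty)$. Since $L_k-L_{k-1}=-\frac xkL^{(1)}_{k-1}$, the functions $\sqrt{k/x}\,u_k$, $k\ge1$, are also orthonormal. Further,
$$x\ell_k=(2k+1)\ell_k-(k+1)\ell_{k+1}-k\ell_{k-1}, \tag{2}$$
$$-(x\ell_k')'+\left(\tfrac x4-\tfrac12\right)\ell_k=k\ell_k. \tag{3}$$
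The Bessel function $J_0$ satisfies $|J_0|\le1$ on the real line, and
$$\sum_{j\ge0}\phi_j(\lambda)\ell_j(x)=e^{-x/2}J_0(2\sqrt{\lambda x}),\qquad \int_0^\infty\phi_j(\lambda)J_0(2\sqrt{\lambda x})\,d\lambda=e^{-x/2}\ell_j(x). \tag{4}$$

The constants in the upper bounds come from the next lemma.

**Lemma 7** *As $X\to\infty$, uniformly in $k\ge0$,*
$$\int_0^X\ell_k^2\le\left(\tfrac12+o(1)\right)\sqrt{\frac X{k+1}},\qquad \int_0^Xu_k^2\le(1+o(1))\sqrt{\frac X{k+1}}.$$

**Definition 8** *Fix a smooth function $\chi_0:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let*
$$\chi(x)=\chi_0\left(\frac{x-T}{T^{3/4}}\right),\qquad a_{kj}=\int_0^\infty\chi\,\ell_k\ell_j,\qquad h_{kj}=a_{kj}-a_{k-1,j}.$$

The three parts of the following lemma will control $v$, $\Gamma$ and $B$ in Lemma 4.

**Lemma 9** *Let $\alpha_k=\max\{1,\sqrt{(k+1)/T}\}$. Then:*

*(i) $\sum_j\big(1+\sqrt{j/(2\pi)}\big)a_{kj}^2\le(1+o(1))\sqrt{T/(8\pi)}$. The same sum with $h_{kj}$ in place of $a_{kj}$ is at most $(2+o(1))\sqrt{T/(8\pi)}$.*

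*(ii) $(j+1)\sum_k\big(\alpha_kh_{kj}^2+a_{kj}^2/\alpha_k\big)=O(T)$.*

*(iii) $(j+1)|a_{kj}|=O\big(\sqrt{T(k+1)}\big)$.*

### 3.2 Combined Estimator

At the very highest frequencies, the weights $a_{kj}$ give a single word too much influence. There we use a local average instead.

**Definition 10** *Let $K=\lfloor m/(DT^{3/4})\rfloor$. For $k\le K$, let $\omega_{kj}=a_{kj}$. For $k>K$, let*
$$\omega_{kj}=\frac{1\{k\le j\le k+T^{-3/16}\sqrt k\}}{\zeta_k\sqrt{j+1}},$$
*where $\zeta_k$ is chosen so that $\sum_j\omega_{kj}=1$. The combined estimator $F=(F_0,\dots,F_m)$ is*
$$F_k=\hat M_k+R_k-R_{k-1},\qquad R_k=\sum_{j=0}^{m-1}\omega_{kj}\hat M_{j+1},\qquad R_{-1}=0.$$

Zero weights would give the empirical estimator. The weights $1\{j=k\}$, which correspond to $\chi\equiv1$, would give the Good-Turing estimator. Since $R_m=0$, the $F_k$ sum to $1$. Counting the terms of $\zeta_k$ shows that $\zeta_k\ge\frac12T^{-3/16}$.

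Put $g_k(c)=c\,\omega_{k,c-1}$, with $g_k(0)=0$. For $U\subseteq V$, let $\mathrm{Err}_{-1}(U)=0$ and
$$\mathrm{Err}_k(U)=\sum_{w\in U}\big[(c_w-\lambda_w)1\{c_w\le k\}+g_k(c_w)\big].$$
Then $\mathrm{Err}_k(V)=m\sum_{i\le k}(F_i-M_i)$. Terms of order $T^{3/16}\sqrt{mD}$ are $o(m\rho)$, and will be negligible.

**Lemma 11** *In the Poisson model, $|\mathbb E\,\mathrm{Err}_k(U)|\le2T^{3/16}\sqrt{mD}$ for all $k$ and $U$.*

**Proof** A Poisson variable $c$ of mean $\lambda$ satisfies $\mathbb E[cf(c-1)]=\lambda\mathbb Ef(c)$. Hence a word of mean $\lambda$ contributes
$$\lambda\Big(\sum_j\omega_{kj}\phi_j(\lambda)-\phi_k(\lambda)\Big).$$
For $k\le K$, Equation (4) and Cauchy-Schwarz bound the absolute value of the bracket by
$$\left|\int_0^\infty(\chi-1)\,\ell_k\,e^{-x/2}J_0(2\sqrt{\lambda x})\,dx\right|\le e^{-T/2}\le\sqrt{D/m}.$$
For $k>K$, Lemma 1 bounds it by $T^{-3/16}\sqrt k\cdot\frac2k\le2T^{3/16}\sqrt{D/m}$. The claim follows from $\sum_w\lambda_w=m$. ■

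The next lemma bounds the deviations.

**Lemma 12** *Let $P(U)\le\theta$, where $1/\ln T\le\theta\le1$. In the Poisson model, with probability at least $1-\delta/D$, for all $0\le k\le m$,*
$$|\mathrm{Err}_k(U)|\le(\sqrt\theta+o(1))m\rho,\qquad |\mathrm{Err}_k(U)-\mathrm{Err}_{k-1}(U)|\le(\sqrt{2\theta}+o(1))m\rho.$$

**Proof** Let $W_k=\sum_{w\in U}(g_k(c_w)-\mathbb Eg_k(c_w))$. For $k>K$, the function $g_k(c)$ is $\sqrt c/\zeta_k$ times a difference of two threshold indicators. Apply both cases of Lemma 3 with $t=2D$, together with Lemma 11. Outside an event of probability $8e^{-2D}=o(\delta/D)$, we get
$$\mathrm{Err}_k(U)=W_k1\{k\le K\}+O(T^{3/16}\sqrt{mD})\quad\text{for all }k. \tag{5}$$

We bound $W_0,\dots,W_K$ by Lemma 4, and use its notation. Let $\kappa_j=\sum_{w\in U}\lambda_w\phi_j(\lambda_w)$. Bounding the variance of each summand by its second moment gives
$$v_k\le\sum_j(j+1)\kappa_ja_{kj}^2,\qquad d_k\le\sum_j(j+1)\kappa_jh_{kj}^2.$$
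By Lemma 1, $(j+1)\kappa_j\le\theta m\big(1+\sqrt{j/(2\pi)}\big)$. Lemma 9(i) therefore gives $v_k\le v$ and $d_k\le2v$, where
$$v=(1+o(1))\,\theta m\sqrt{T/(8\pi)}.$$
Since $\sum_j\kappa_j\le\theta m$, Lemma 9(ii) gives
$$\sum_{k\le K}\left(\alpha_kd_k+v_k/\alpha_k\right)=O(\theta mT). \tag{6}$$
We have $\sqrt{v_{k-1}}\le\sqrt{v_k}+\sqrt{d_k}$ and $\alpha_k\ge1$. Hence
$$v\Gamma\le\sum_k\big(2\sqrt{d_kv_k}+d_k\big)\le\sum_k\big(2\alpha_kd_k+v_k/\alpha_k\big),$$
and $\Gamma=O(\sqrt T)$. By Lemma 9(iii), we may take $B=O(\sqrt{TK})=O(T^{1/8}\sqrt{m/D})$.

Choose $t=D+\sqrt D$. Then $\beta=O(T^{-1/8}\theta^{-1/2})=o(1)$, and Lemma 4 gives
$$\max_{k\le K}|W_k|\le(1+o(1))\sqrt{2vD}=(\sqrt\theta+o(1))m\rho,$$
except with probability $O(D\sqrt Te^{-D-\sqrt D})=o(\delta/D)$.

Next, apply Lemma 4 to the sequence $W_k-W_{k-1}$, with $2v$ and $2B$ in place of $v$ and $B$. Put $d_{-1}=0$. The new value of $\Gamma$ is at most $\frac1{2v}\sum_k(\sqrt{d_k}+\sqrt{d_{k-1}})^2$, which is $O(\sqrt T)$ by Equation (6). So, except with probability $o(\delta/D)$,
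$$\max_{k\le K}|W_k-W_{k-1}|\le(\sqrt{2\theta}+o(1))m\rho.$$
Both claims now follow from Equation (5). At $k=K+1$, the difference is $-W_K+o(m\rho)$, which is covered by the bound on $|W_K|$. ■

We now return to samples of size exactly $m$.

**Theorem 13** *For every $P$, we have $\forall^\delta S$:*
$$\|F-M\|_{\rm cum}\le(1+o(1))\rho,\qquad \|F-M\|_\infty\le(\sqrt2+o(1))\rho,\qquad \|F-M\|_{\rm ran}\le(2+o(1))\rho.$$

**Proof** Let $\eta=1/\ln T$. List the words in any order, and let $w^*$ be the word at which the accumulated probability first reaches $\eta$. Let $U_1$ be the words before $w^*$, and $U_2$ the words after it. Then $P(U_1)<\eta\le1-\eta$ and $P(U_2)\le1-\eta$.

Apply Lemma 12 to $U_1$ with $\theta=\eta$, and to $U_2$ with $\theta=1$. By Lemma 2, both conclusions hold for the actual sample, except with probability $6\sqrt{\ln T}\,\delta/D=o(\delta)$. In particular, $\mathrm{Err}_k(U_1)=o(m\rho)$ for all $k$.

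By Hoeffding's inequality, $|c_{w^*}-\lambda_{w^*}|\le\sqrt{mD}$, except with probability $2e^{-2D}=o(\delta)$. For all $k$ and all $c\le m$, Lemma 9(iii) and the bound on $\zeta_k$ give $|g_k(c)|=O(T^{3/16}\sqrt m)$. So $\mathrm{Err}_k(\{w^*\})=o(m\rho)$ for all $k$ as well.

Adding the three parts proves the first two bounds. The third follows from the first. ■

The estimator $F$ depends on $\delta$, and may have negative entries. Both features can be removed at the cost of a constant factor, by intersecting confidence sets as in Devroye et al. (2016).

**Corollary 14** *For every $m\ge3$ there is an estimator $F^*$, which is a probability vector and does not depend on $\delta$, such that for every $P$ and every $\delta\le\frac12$,*
$$\forall^\delta S,\qquad \|F^*-M\|_{\rm ran}\le C(\ln m)^{1/4}\sqrt{\frac{\ln\ln m+\ln(1/\delta)}m},$$
*where $C$ is an absolute constant.*

**Proof** For $1\le i\le m$, let $r_i=C'(\ln m)^{1/4}\sqrt{(\ln\ln m+i)/m}$, with $C'$ a large constant. For $\delta=2^{-i}$ there is an estimator $F^{(i)}$ with accuracy $r_i$ in the range norm. If the corresponding $T$ exceeds a large constant, this is Theorem 13. Otherwise $r_i\ge1$, and we take $F^{(i)}=\hat M$. The latter case includes $i=m$.

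Consider the closed balls of radius $r_i$ around $F^{(i)}$. Take the least $i_0$ such that the balls with $i_0\le i\le m$ share a probability vector, and let $F^*$ be such a vector. With probability at least $1-2^{1-i}$, the vector $M$ lies in all the balls from the $i$-th on. In that case $i_0\le i$, so $\|F^*-M\|_{\rm ran}\le2r_i$. Choose $i=\lceil\log_2(2/\delta)\rceil$. If this exceeds $m$, the claim is trivial, since the error is at most $1$. ■

### 3.3 Lower Bound

Fix $\eta\in(0,\frac1{10})$. In this subsection and in the proofs of its lemmas, asymptotic notation may depend on $\eta$. We will draw the word means from a Poisson process.

**Definition 15** *A finite measure $G$ on $(0,\infty)$ is admissible if*
$$\int(e^{y\lambda}-1)\,G(d\lambda)\le(1-\eta)my\qquad\text{for }0\le y\le T^{-2}.$$
*Let $\mu_j(G)=\int\phi_j\,dG$. Under $\mathbb P_G$, the variables $n_0,n_1,\dots$ are independent Poisson variables with means $\mu_j(G)$.*

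An estimator of $M$ from samples of size $m$ yields estimators of these means.

**Lemma 16** *Suppose that some estimator has accuracy $\varepsilon$ in one of the three norms. Then there are randomized functions $Z_j$ of $(n_i)_{i\ge0}$, for $1\le j\le T$, with the following property. For every admissible $G$, with $\mathbb P_G$-probability at least $1-(1+o(1))\delta$, there is a vector $z$ with $\|z\|\le\varepsilon$ and*
$$\Big|Z_j-j\mu_j(G)-m\sum_{i<j}z_i\Big|\le14\sqrt{mD}\qquad\text{for all }1\le j\le T.$$

The next lemma shows that, just below the frequency $T/4$, the means can be moved almost independently of each other. Let
$$k_0=\lfloor(1-3\eta)T/4\rfloor,\qquad d=\lfloor\eta\sqrt{k_0}/2\rfloor,\qquad \mathcal J=\{k_0+1,\dots,k_0+2d\}.$$
Let $G_0$ consist of an atom of size $(1-4\eta)m/k_0$ at $k_0$, plus the density $\eta mk_0^{-2}e^{-\lambda/k_0}$. Write $\mu_j^0=\mu_j(G_0)$.

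**Lemma 17** *Let $b$ be a sequence supported on $\mathcal J$, with $|b_j|\le\sqrt{mD}$. Under $\mathbb Q_b$, let the $n_j$ be independent Poisson variables with means $\mu_j^0+b_j$. There is an admissible $G_b$ such that:*

*(i) $j\,|\mu_j(G_b)-\mu_j^0-b_j|\le\sqrt{mD}$ for $j\in\mathcal J$.*

*(ii) An event of $\mathbb P_{G_b}$-probability at most $(1+o(1))\delta$ has $\mathbb Q_b$-probability at most $\delta^{1-o(1)}$, uniformly in $b$. The event may involve independent randomization.*

Together with Theorem 13, the following theorem proves Theorem 6.

**Theorem 18** *We have $\varepsilon_{\rm cum}\ge(1-o(1))\rho$ and $\varepsilon_\infty\ge(\sqrt2-o(1))\rho$. If $\ln\frac1\delta=o(\ln\ln m)$, then $\varepsilon_{\rm ran}\ge(2-o(1))\rho$.*

**Proof** By Stirling's formula, $\phi_j(k_0)\ge(e^{-\eta^2/2}-o(1))/\sqrt{2\pi k_0}$ for $j\in\mathcal J$. Therefore, for these $j$,
$$\mu_j^0\ge\mu:=\frac{(1-5\eta)m}{k_0\sqrt{2\pi k_0}}.$$
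For $r\in\{1,2\}$, let $A=\sqrt{2(1-\eta)\mu D/r}$. Then $A\le\sqrt{mD}$, $A=o(\mu)$, and
$$k_0A\ge\sqrt{(1-9\eta)/r}\;m\rho. \tag{7}$$

Draw $\sigma$ uniformly from $\{-1,1\}^d$, and let $j_i=k_0+2i$. Set $b_{j_i}=\sigma_iA$. If $r=2$, also set $b_{j_i-1}=-\sigma_iA$. All the other entries of $b$ are zero. We observe $(n_j)$ drawn from $\mathbb Q_b$.

We first show that $\sigma$ is hard to recover. The sign $\sigma_i$ affects only the pair $(n_{j_i-1},n_{j_i})$. Let $\Lambda_+$ and $\Lambda_-$ be the likelihood ratios of the two possible laws of this pair, relative to its law at $b=0$. Each $\ln\Lambda_\pm$ is a sum of $r$ terms $n_j\ln(1+b_j/\mu_j^0)-b_j$. At $b=0$, its variance is $O(D)$, and its mean is at least
$$-(1+o(1))\frac{rA^2}{2\mu}=-(1-\eta+o(1))D.$$
By Chebyshev's inequality, both logarithms are within $D^{2/3}$ of their means with probability $1-o(1)$. The least probability of error in guessing $\sigma_i$ is therefore
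$$q_i=\tfrac12\mathbb E_{b=0}\min\{\Lambda_+,\Lambda_-\}\ge e^{-(1-\eta+o(1))D}.$$
The $d$ testing problems are independent, and $d=\Omega(\sqrt T)$. So for every randomized rule $\hat\sigma$,
$$\Pr(\hat\sigma=\sigma)\le\prod_i(1-q_i)\le\exp\left(-\delta e^{\eta D/2}\right). \tag{8}$$
In particular, no rule succeeds with probability $1-\delta^{1-o(1)}$. Indeed, that probability is at least $\exp(-2\delta^{1-o(1)})$, so Equation (8) would give $e^{\eta D/2}\le2\delta^{-o(1)}=e^{o(D)}$.

Now suppose that an estimator has accuracy $\varepsilon$, and put $Y_j=Z_j-j\mu_j^0$. We have $\sqrt{mD}=o(k_0A)$, and $j=(1+o(1))k_0$ on $\mathcal J$. By Lemmas 16 and 17, with probability at least $1-\delta^{1-o(1)}$ there is a $z$ with $\|z\|\le\varepsilon$ and
$$Y_j=k_0b_j+m\sum_{l<j}z_l+o(k_0A)\qquad\text{for all }j\in\mathcal J. \tag{9}$$

For the cumulative norm, take $r=1$. If $m\varepsilon\le(1-\eta)k_0A$, then under Equation (9) the signs of the $Y_{j_i}$ recover $\sigma$, which is impossible.

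For the maximum norm, take $r=2$. Equation (9) gives
$$Y_{j_i}-Y_{j_i-1}=2k_0A\sigma_i+mz_{j_i-1}+o(k_0A).$$
If $m\varepsilon\le2(1-\eta)k_0A$, the signs of these differences recover $\sigma$, which is again impossible.

For the range norm, take $r=1$ and suppose that $m\varepsilon\le2(1-\eta)k_0A$. List all the sign vectors $\sigma'$ for which any two of the numbers $Y_{j_i}-k_0A\sigma'_i$ differ by less than $2k_0A$. Under Equation (9), the list contains $\sigma$. The difference of two listed vectors cannot have both an entry $2$ and an entry $-2$. So the list is a chain in the coordinatewise order, and has at most $d+1$ members. A random member equals $\sigma$ with probability $\Omega(1/\sqrt T)$. But if $\ln\frac1\delta=o(\ln\ln m)$, the right side of Equation (8) is at most $\exp(-T^{\eta/5})$, a contradiction.

The three claims follow from Equation (7), since $\eta$ may be arbitrarily small. ■

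## 4. Estimation of Log-Loss

The bound for cumulative sums applies to coefficients chosen after seeing the sample, such as those of the log-loss.

**Definition 19** *A learning algorithm gives probability $q(k)$ to each word of count $k$. The function $q$ on $\{0,\dots,m\}$ may depend on the sample in any way. Let $\mathcal L_{\max}$ satisfy $0\le\ln\frac1{q(k)}\le\mathcal L_{\max}$ for all $k$. The log-loss and its estimate are*
$$\mathcal L=\sum_kM_k\ln\frac1{q(k)},\qquad \hat{\mathcal L}=\sum_kF_k\ln\frac1{q(k)}.$$

**Theorem 20** *For every $P$, we have $\forall^\delta S$, simultaneously for all $f:\{0,\dots,m\}\to\mathbb R$,*
$$\Big|\sum_kf(k)(F_k-M_k)\Big|\le(1+o(1))\,\rho\sum_{k<m}|f(k+1)-f(k)|.$$
*On the same event, for every integer $k_1\ge0$ and every $q$ that is non-decreasing on $k\ge k_1$,*
$$|\hat{\mathcal L}-\mathcal L|\le(1+o(1))(k_1+1)\mathcal L_{\max}\,\rho.$$

**Proof** The entries of $z=F-M$ sum to zero. Summation by parts gives
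$$\sum_kf(k)z_k=\sum_{k<m}(f(k)-f(k+1))\sum_{i\le k}z_i,$$
and Theorem 13 yields the first claim. For $f=\ln\frac1q$, each of the first $k_1$ increments has absolute value at most $\mathcal L_{\max}$. The remaining increments have one sign, so together they contribute at most $\mathcal L_{\max}$. ■

Monotone algorithms have $k_1=0$. The algorithms in Theorem 32 of Drukh and Mansour (2005) have $k_1=\lceil\ln\frac{4m}\delta\rceil$, by their Equation (10). For these, the error of $\hat{\mathcal L}$ is $O(\mathcal L_{\max}\ln^{7/4}(m/\delta)/\sqrt m)$.

## Appendix A. Technical Proofs

### A.1 Concentration Inequalities

**Lemma 1 Proof** The first bound is trivial for $j=0$. For $j\ge1$, it follows from $\phi_j(\lambda)\le\phi_j(j)\le1/\sqrt{2\pi j}$.

For the second, Fourier inversion and $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$ give
$$\phi_j(\lambda)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-\lambda(1-\cos y)}dy\le\sqrt{\frac\pi{8\lambda}}.$$

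For the third, $\phi_j$ is a unimodal probability density in $\lambda$, with mode $j$. So $|\lambda-j|\phi_j(\lambda)\le1$. Now use $\phi_{j+1}-\phi_j=\phi_j\cdot(\lambda-j-1)/(j+1)$. ■

**Lemma 2 Proof** The actual counts are distributed as the Poisson counts conditioned on having total $m$. So at given values of $\{c_w:w\in U\}$, with sum $s\le m$, the ratio of the two probabilities is
$$\frac{\phi_{m-s}(m(1-P(U)))}{\phi_m(m)}.$$
The numerator is at most $1/\sqrt{\eta m}$ by Lemma 1. The denominator is at least $1/(3\sqrt m)$ by Stirling's formula. ■

**Lemma 3 Proof** Let $Z$ be the supremum, and let $\epsilon_w$ be independent random signs. For $s>0$, symmetrization gives
$$\mathbb Ee^{sZ}\le\mathbb E\exp\Big(2s\sup_k\Big|\sum_{w\in U}\epsilon_wf_w(c_w)1\{c_w\le k\}\Big|\Big).$$
Condition on the counts, and sort the words by count. The inner sums become partial sums of independent symmetric variables. By Lévy's inequality, the tail of their maximal absolute value is at most twice the tail of the absolute value of the full sum (see Ledoux and Talagrand, 1991, for both steps). Hence
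$$\mathbb Ee^{sZ}\le4\prod_{w\in U}\mathbb E\cosh(2sf_w(c_w)).$$
For a Poisson variable $c$ of mean $\lambda$, and $|y|\le1$,
$$\mathbb Ee^{y(c-\lambda)}\le e^{\lambda y^2},\qquad \mathbb E\cosh(y\sqrt c)\le\mathbb Ee^{y^2c/2}\le e^{\lambda y^2}. \tag{10}$$
So $\mathbb Ee^{sZ}\le4e^{4s^2m}$ for $s\le\frac12$. Apply Markov's inequality with $s=\frac12\sqrt{t/m}$. ■

**Lemma 4 Proof** Write $W_k=\sum_w\xi_{w,k}$, and put $s=\sqrt{2t/v}$ and $Q=e^{(1+\beta)t}$. For $|y|\le\beta$ we have $e^y\le1+y+(1+\beta)y^2/2$. Thus $\mathbb Ee^{\pm sW_i}\le Q^{v_i/v}$, and by convexity
$$\mathbb E\cosh(sW_i)-1\le Qv_i/v. \tag{11}$$

Fix $k$ and $i\in\{k-1,k\}$. Write $\Delta=W_k-W_{k-1}=\sum_w\Delta_w$. Tilt the probability measure by $e^{\pm sW_i}$, and denote the new expectation by $\mathbb E'$. The summands remain independent. Each normalizing factor $\mathbb Ee^{\pm s\xi_{w,i}}$ is at least $1$, so $\mathbb E'\Delta_w^2\le e\,\mathbb E\Delta_w^2$, and
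$$|\mathbb E'\Delta_w|\le\big|\mathbb E[\Delta_w(e^{\pm s\xi_{w,i}}-1)]\big|\le2s\sqrt{\mathbb E\Delta_w^2\;\mathbb E\xi_{w,i}^2}.$$
By Cauchy-Schwarz, $\mathbb E'\Delta^2\le ed_k+4s^2vd_k\le11td_k$. Therefore
$$\mathbb E[\Delta^2\cosh(sW_i)]\le11td_kQ. \tag{12}$$

Since $\sinh^2y/\cosh y\le2(\cosh y-1)$, Equations (11) and (12) and Cauchy-Schwarz give
$$s\,\mathbb E|\Delta\sinh(sW_i)|\le7tQ\sqrt{d_kv_i}/v.$$
Using $W_{-1}=0$ and $|\cosh y-\cosh y'|\le|y-y'|(|\sinh y|+|\sinh y'|)$, we obtain
$$\mathbb E\max_k(\cosh(sW_k)-1)\le\sum_k\mathbb E|\cosh(sW_k)-\cosh(sW_{k-1})|\le7t\Gamma Q.$$
On the event in the lemma, this maximum exceeds $\cosh(2(1+\beta)t)-1\ge Q^2/3$. By Markov's inequality, the event has probability at most $21t\Gamma/Q\le21t\Gamma e^{-t}$. ■

### A.2 Laguerre Filter

Let $\nu=4k+2$. By Equation (3), the two sides of the following identity have the same derivative, and both vanish at $0$:
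$$\mathcal E(x):=(x\ell_k'(x))^2+\frac{x(\nu-x)}4\ell_k(x)^2=\frac14\int_0^x(\nu-2y)\ell_k(y)^2\,dy. \tag{13}$$

**Lemma 7 Proof** If $k+1\le X/4$, the claims follow from $\|\ell_k\|_2^2=1$ and $\|u_k\|_2^2\le2$. So we may assume that $k+1>X/4$, and hence that $k\to\infty$.

By Equation (2), multiplication by $x/k$ is a tridiagonal matrix in the Laguerre basis. Within any fixed distance of row $k$, its rows tend to $(-1,2,-1)$. The limiting Toeplitz matrix has symbol $Y=|1-e^{i\vartheta}|^2$. Thus, with $\vartheta$ uniform on $[0,\pi]$, for each fixed $n\ge0$,
$$\int(x/k)^n\ell_k^2\to\mathbb EY^n,\qquad \int(x/k)^nu_k^2\to\mathbb EY^{n+1}.$$
The variable $Y$ has density $1/(\pi\sqrt{y(4-y)})$ on $[0,4]$. Both limit measures have compact support and no atoms. By the method of moments, uniformly in $y\ge0$,
$$\int_0^{ky}\ell_k^2\to\Pr(Y\le y)\le\frac{\sqrt y}2,\qquad \int_0^{ky}u_k^2\to\mathbb E[Y1\{Y\le y\}]\le\sqrt y. \tag{14}$$
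The inequalities are trivial for $y\ge4$. On $[0,4]$, the first limit is $\frac2\pi\arcsin(\sqrt y/2)\le\sqrt y/2$. The second limit is convex there, with end values $0$ and $2$, so it is at most $y/2\le\sqrt y$.

Fix a small $\epsilon>0$. Equation (14) proves both claims when $X\ge\epsilon\nu$. Suppose now that $X<\epsilon\nu$. Since $\int u_k^2/x=1/k$, we have $\int_0^Xu_k^2\le X/k\le\sqrt{X/(k+1)}$, which is the second claim.

For the first claim, define
$$I(x)=\int_0^x\ell_k^2,\qquad H(x)=\int_0^x(\nu-y)\ell_k(y)^2dy+2x\ell_k(x)\ell_k'(x).$$
Equation (3) gives $H'=2\mathcal E/x$. On $[X,\epsilon\nu]$, the right side of Equation (13) gives $\mathcal E=\frac\nu4I\cdot(1+O(x/\nu))$. Its left side gives $|x\ell_k\ell_k'|\le\mathcal E/\sqrt{x(\nu-x)}$. With $r(x)=x/\nu+(x\nu)^{-1/2}$, it follows that
$$H=\nu I\cdot(1+O(r)),\qquad \frac{H'}H=\frac{1+O(r)}{2x}.$$
Integrate the second relation over $[X,\epsilon\nu]$, where $\int r(x)\,dx/x\le\epsilon+o(1)$. This yields
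$$I(X)=(1+O(\epsilon)+o(1))\sqrt{\frac X{\epsilon\nu}}\;I(\epsilon\nu).$$
By Equation (14), $I(\epsilon\nu)\le\sqrt\epsilon+o(1)$. So $I(X)\le(1+O(\epsilon)+o(1))\sqrt{X/\nu}$. Since $\epsilon$ is arbitrary, the first claim follows. ■

**Lemma 9 Proof** The matrix $(a_{kj})$ is symmetric, and $\chi$ vanishes beyond $T+T^{3/4}$. Parseval's identity and Lemma 7 give
$$\sum_ja_{kj}^2\le\min\left\{1,\left(\tfrac12+o(1)\right)\sqrt{\tfrac T{k+1}}\right\},\qquad \sum_jh_{kj}^2\le\min\left\{2,(1+o(1))\sqrt{\tfrac T{k+1}}\right\}. \tag{15}$$
Bessel's inequality for the system $\sqrt{k/x}\,u_k$ gives
$$\sum_kk\,h_{kj}^2\le\int x\chi^2\ell_j^2=O(T/\alpha_j). \tag{16}$$

By Equation (3) and integration by parts, $(j-k)a_{kj}$ is the $j$-th Laguerre coefficient of $-2x\chi'\ell_k'-(x\chi')'\ell_k$. For $x\le2T$, Equation (13) and Lemma 7 give
$$(x\ell_k')^2\le O\big(\sqrt{T(k+1)}\big)+x^2\ell_k^2/4.$$
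Also, $\int(\chi')^2=O(T^{-3/4})$, $(x\chi')^2=O(\sqrt T)$, and $(x\chi')'=O(1)$. By Parseval's identity,
$$\sum_j(j-k)^2a_{kj}^2=O(\sqrt{k+T}). \tag{17}$$
The same bound follows for $h_{kj}$ by the triangle inequality.

(i) Use $\sqrt j\le\sqrt{k+1}+|j-k|/\sqrt{k+1}$. By Cauchy-Schwarz and Equations (15) and (17),
$$\sum_j\sqrt j\,a_{kj}^2\le\left(\tfrac12+o(1)\right)\sqrt T+O(T^{1/4}).$$
For $h_{kj}$, the same holds with $1$ in place of $\frac12$. Divide by $\sqrt{2\pi}$ and add the bounded sums of Equation (15).

(ii) For $k>j/2$ we have $\alpha_k\ge\alpha_j/\sqrt2$ and $(j+1)\alpha_k\le4k\alpha_j$. By symmetry and Equation (15), $\sum_ka_{kj}^2=O(1/\alpha_j)$. Together with Equation (16), this shows that these $k$ contribute $O(T)+O((j+1)/\alpha_j^2)=O(T)$.

For $k\le j/2$ we have $1\le\alpha_k\le\sqrt{j+1}$. Symmetry and Equation (17) give
$$\sum_{k\le j/2}(a_{kj}^2+h_{kj}^2)=O\left(\frac{\sqrt{j+T}}{(j+1)^2}\right),$$
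the case $j=0$ being trivial. These $k$ therefore contribute $O(\sqrt T)$.

(iii) By Cauchy-Schwarz and Lemma 7, $|a_{kj}|=O\big(\sqrt T\,(k+1)^{-1/4}(j+1)^{-1/4}\big)$. This suffices for $j\le2k+1$. For larger $j$ we have $j+1\le2(j-k)$, and Equation (17) applies. ■

### A.3 Lower Bound

**Lemma 16 Proof** Let $\lambda_1,\dots,\lambda_N$ be the points of a Poisson process with intensity $G$, counted with multiplicity and listed in random order. Draw independent Poisson counts $c_1,\dots,c_N$ with these means, and let $n_j$ be the number of counts equal to $j$. Then $(n_j)$ has law $\mathbb P_G$. Given $(n_j)$, the counts are in uniformly random order, so they can be simulated without knowing $G$.

On the event $\sum_{w\ge1}c_w\le m$, add a word $0$ with count $c_0=m-\sum_{w\ge1}c_w$. For the analysis only, draw $\lambda_0$ from the gamma density $\phi_{c_0}(\cdot)$. On this event, given $\lambda_1,\dots,\lambda_N$, the joint density of $\lambda_0$ and the counts is proportional to
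$$\prod_{w=0}^N\phi_{c_w}(\lambda_w)\cdot1\Big\{\sum_{w=0}^Nc_w=m\Big\}.$$
Hence, given the event and $\lambda_0,\dots,\lambda_N$, the counts are multinomial with $m$ trials and probabilities $p_w=\lambda_w/\Lambda$, where $\Lambda=\sum_{w\ge0}\lambda_w$.

Arrange these $m$ occurrences in random order, and run the estimator to get $\check M$. The probability that the event holds and $z=\check M-M$ has norm greater than $\varepsilon$ is at most $\delta$. Define
$$Z_j=m\sum_{i<j}\check M_i-\sum_{i<j}in_i,$$
and put $Z_j=0$ off the event. We now discard three further events, each of probability $o(\delta)$.

First, with $y=T^{-2}$, admissibility and Markov's inequality give
$$\Pr\Big(\sum_{w\ge1}c_w\ge m-T\Big)\le(1+y)^{-(m-T)}e^{(1-\eta)my}\le e^{-\eta m/(2T^2)}=o(\delta).$$
So we may assume that word $0$ is defined and that $c_0>T$.

Second, let $\Delta_j=\sum_{w\ge1}(\lambda_w-c_w)1\{c_w<j\}$, for $1\le j\le T$ and for $j=\infty$. Its mean is $j\mu_j(G)$ for finite $j$, and $0$ for $j=\infty$. Let $s=\pm2\sqrt{D/m}$. The function $e^x-1-x$ is non-negative, so the exponential formula for Poisson processes and Equation (10) give
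$$\ln\mathbb Ee^{s(\Delta_j-\mathbb E\Delta_j)}\le\int\mathbb E\big[e^{s(\lambda-c)}-1-s(\lambda-c)\big]\,G(d\lambda)\le\int(e^{s^2\lambda}-1)\,G(d\lambda)\le ms^2.$$
Thus $|\Delta_j-\mathbb E\Delta_j|\le4\sqrt{mD}$ for all these $j$, except with probability $2(T+1)e^{-4D}=o(\delta)$.

Third, given the counts, the gamma variable satisfies $\ln\mathbb Ee^{s(\lambda_0-c_0-1)}\le(m+1)s^2$. So $|\lambda_0-c_0|\le6\sqrt{mD}$, except with probability $2e^{-4D}$.

In the remaining case, $|\Lambda-m|=|\Delta_\infty+\lambda_0-c_0|\le10\sqrt{mD}$. For $j\le T$ we also have $\Lambda\sum_{i<j}M_i=\sum_{i<j}in_i+\Delta_j$. Therefore
$$Z_j-m\sum_{i<j}z_i=\Delta_j+(m-\Lambda)\sum_{i<j}M_i,$$
which is within $14\sqrt{mD}$ of $j\mu_j(G)$. ■

**Lemma 17 Proof** Put $\gamma=1+1/k_0$, $X=(1-\eta)T$, and $f=\sum_{i\in\mathcal J}b_i\gamma^{i+1}\ell_i$. Then $\|f\|_2^2\le2e^4d\,mD\le TmD$. Define
$$\psi(\lambda)=e^{-\lambda/k_0}\int_0^Xf(x)e^{x/2}J_0(2\sqrt{\gamma\lambda x})\,dx,\qquad G_b=G_0+\psi(\lambda)\,d\lambda.$$
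By Cauchy-Schwarz,
$$|\psi(\lambda)|\le\|f\|_2\,e^{X/2}e^{-\lambda/k_0}\le mTe^{-\eta T/2}e^{-\lambda/k_0}\le\tfrac12\eta mk_0^{-2}e^{-\lambda/k_0}.$$
So $G_b$ is a positive measure. For $0\le y\le T^{-2}$ we have $yk_0=o(1)$, and hence
$$\int(e^{y\lambda}-1)\,dG_b\le(1+o(1))\left(1-4\eta+\tfrac32\eta\right)my.$$
Thus $G_b$ is admissible. Writing $\mu_j=\mu_j(G_b)$, we also have
$$\mu_j\ge\tfrac12\eta mk_0^{-2}\gamma^{-j-1}\qquad\text{for all }j\ge0. \tag{18}$$

The second identity of Equation (4), after the substitution $\lambda\mapsto\lambda/\gamma$, gives $\int\phi_j\psi=\gamma^{-j-1}\int_0^Xf\ell_j$. Therefore
$$\mu_j^0+b_j-\mu_j=\gamma^{-j-1}r_j,\qquad r_j=\int_X^\infty f\ell_j.$$

We bound the residuals $r_j$. By Equation (2), every $g$ in the span of $\ell_0,\dots,\ell_i$ satisfies $\|xg\|_2\le4(i+1)\|g\|_2$, and $xg$ lies in the span of $\ell_0,\dots,\ell_{i+1}$. With $n=\lfloor\eta T/4\rfloor$, we get
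$$\sum_jr_j^2=\int_X^\infty f^2\le\frac{\|x^nf\|_2^2}{X^{2n}}\le\left(\frac{4(k_0+2d+n)}X\right)^{2n}\|f\|_2^2\le e^{-cT}mD$$
for some $c=c(\eta)>0$. The last step holds because the ratio in parentheses tends to $\frac{1-2\eta}{1-\eta}<1$. This proves (i).

For (ii), write $\mu_j^0+b_j=\mu_j(1+x_j)$. Equation (18) and the bound on the residuals give
$$|x_j|=O\big(T^2\sqrt{D/m}\big)\le\frac1T,\qquad \sum_j\mu_jx_j^2=O(T^2e^{-cT}D).$$
In particular, the means defining $\mathbb Q_b$ are positive. For products of Poisson laws,
$$\ln\mathbb E_{G_b}\left[\left(\frac{d\mathbb Q_b}{d\mathbb P_{G_b}}\right)^T\right]=\sum_j\mu_j\big((1+x_j)^T-1-Tx_j\big)\le T^2\sum_j\mu_jx_j^2.$$
By Hölder's inequality, every event $\mathcal A$ satisfies
$$\mathbb Q_b(\mathcal A)\le\mathbb P_{G_b}(\mathcal A)^{1-1/T}\exp\big(O(T^3e^{-cT}D)\big).$$
Since $D\le T\ln\frac1\delta$ and $\delta\le\frac12$, this proves (ii). ■

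## References

J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Optimal probability estimation with applications to prediction and classification. In *Proceedings of the 26th Annual Conference on Learning Theory*, pages 764–796, 2013.

F. Comte and V. Genon-Catalot. Adaptive Laguerre density estimation for mixed Poisson models. *Electronic Journal of Statistics*, 9, 2015.

L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44(6), 2016.

E. Drukh and Y. Mansour. Concentration bounds for unigram language models. *Journal of Machine Learning Research*, 6:1231–1264, 2005.

I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40:237–264, 1953.

A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications*, 38(4), 1993.

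M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

D. McAllester and R. E. Schapire. On the convergence rate of Good-Turing estimators. In *Proceedings of the Thirteenth Annual Conference on Computational Learning Theory*, pages 1–6, 2000.

A. Painsky. Convergence guarantees for the Good-Turing estimator. *Journal of Machine Learning Research*, 23(279):1–37, 2022.

A. Pananjady, V. Muthukumar, and A. Thangaraj. Just wing it: Near-optimal estimation of missing mass in a Markovian sequence. *Journal of Machine Learning Research*, 25, 2024.

Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

J. Yi and L. You. The price of similarity in Good-Turing estimation. arXiv:2611.38912, 2026.
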